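# Attainable Rates and Root-$n$ Limit Distributions for Combined Regression Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combined regression estimator converges at the parametric rate on a chosen model and at a nonparametric rate elsewhere. We determine which such patterns of behavior are possible for any estimator. The regression function is bounded and the loss is in $L^2$. Necessity is proved under normal errors, while the constructions need only a bounded conditional variance and a design density bounded above and below.

A packing inequality characterizes all attainable error bounds of order at least $n^{-1/2}$, up to constant factors in the error and the sample size. A class can be estimated at rate $n^{-1/2}$ at each of its members if and only if it is a countable union of doubling sets. If the normalized error also has a limit distribution with finite second moment, the class is a countable union of Lipschitz parametric models. Their dimensions are bounded by the number of eigenvalues of the limiting covariance that reach the error variance. For a known design, we characterize the attainable influence functions that are linear in the error. Finally, for linear sieves under normal errors and uniform design, we determine when the parametric and kernel rates can be held together at a point.

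*AMS subject classifications:* 62G08, 62G20, 62C20.

*Key words and phrases:* asymptotic distribution; convex combination; doubling set; parametric rate; superefficiency.

## 1. INTRODUCTION

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from

$$Y=\theta(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad X\in R^d. \tag{1.1}$$

A parametric fit estimates $\theta$ at rate $n^{-1/2}$ when its model holds. A kernel estimator is slower but needs no model. Fan and Ullah (1999), following Olkin and Spiegelman (1987), studied a data-weighted combination of the two. It has the parametric rate when the model is correct, the kernel rate when it is incorrect, and an intermediate rate when it is approximately correct. Glad (1998) pursued a similar aim with a multiplicative correction.

These results say that a nonparametric estimator can be made root-$n$ consistent on one smooth finite-dimensional family. We ask the converse questions. On which sets can an estimator be root-$n$ consistent? On which can it also have a limit distribution? Which other assignments of rates to regression functions are possible? As in Fan and Ullah's results for correct and incorrect models, our limits are taken at a fixed $\theta$, with no uniformity assumed.

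For a uniform rate over one class, much is known. Le Cam (1973), Birgé (1983), and Yang and Barron (1999) related minimax rates to metric entropy. Prasadan and Neykov (2024) characterized the minimax regression rate for bounded star-shaped classes. Barron, Birgé, and Massart (1999) and Birgé (2006) gave sufficient conditions for attaining many rates at once.

At a fixed $\theta$ the question is one of superefficiency. In regular parametric models the superefficiency set is null (Le Cam (1953)), and with one parameter it is countable in the formulation of Vovk (2009). In nonparametric models it can be the whole parameter space (Brown, Low, and Zhao (1997)). Brown and Low (1996) and Cai and Low (2005) measured its cost in maximum risk. We have not found in this literature a characterization of the sets of regression functions on which the root-$n$ rate, or a root-$n$ limit, can be attained.

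Our first three results concern bounded $\theta$ and $L^2$ loss, under the assumptions of Section 2.

(i) One packing inequality decides whether an arbitrary function $r(\theta)\ge\sigma n^{-1/2}$ is the error bound of some estimator. The equivalence holds up to constant factors in $r$ and in $n$.

(ii) The root-$n$ rate is attainable at every member of a class exactly when the class is a countable union of doubling sets. Every such class lies in countably many smooth parametric models.

(iii) A root-$n$ limit distribution forces more structure. The class splits into countably many models, each identified by finitely many linear functionals. If the limit has a finite second moment, its covariance operator bounds the number of functionals. We also give exact conditions for tightness and, when the design is known, for asymptotic linearity in the errors.

Our fourth result concerns estimation at a point under normal errors and uniform design, where a further obstruction appears. For example, no estimator is root-$n$ consistent at every polynomial while keeping the kernel rate at every function of a Hölder space.

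Several tools are borrowed. Estimation by tests on a net is due to Le Cam and Birgé, and our tests use the influence function of Catoni (2012). Passing from pointwise statements to countable unions of uniform ones is familiar from Benedek and Itai (1994) and Dembo and Peres (1994). Other sources are credited where they are used.

Section 2 describes the combined estimator. Sections 3 and 4 treat rates, Section 5 treats limit distributions, and Section 6 treats estimation at a point. Section 7 contains comments, and the proofs are in Section 8.

We end this section with two definitions. Fix a probability measure $\mu$ on $R^d$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(\mu)$. Let $\Pi_V$ be the orthogonal projection on a subspace $V$.

**DEFINITION 1.1.** A set $F\subset L^2$ is *doubling* if there is an $M<\infty$ such that every bounded subset of $F$ is a union of $M$ sets of at most half its diameter.

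**DEFINITION 1.2.** A set $F\subset L^2$ is a *$k$-parameter Lipschitz model* if there are a subspace $V$ of dimension at most $k$ and an $L<\infty$ such that

$$\|\theta-\theta'\|\le L\|\Pi_V(\theta-\theta')\|\qquad\text{for all }\theta,\theta'\in F.$$

Such a set has the form $\{f(\beta,\cdot)\}$, where $\beta$ is the coordinate vector of $\Pi_V\theta$ and $\beta\mapsto f(\beta,\cdot)$ is bi-Lipschitz. In particular it is doubling. For $k=0$ it has at most one point.

## 2. THE COMBINED ESTIMATOR

Let $\Theta=\{\theta\in L^2:|\theta|\le1\}$. In Sections 2–5 we take $\theta\in\Theta$, and an estimator is a measurable map from the sample to $L^2$. We use two sets of assumptions.

**Assumption A.** (A1) $E(\varepsilon^2\mid X)\le\sigma^2$.

(A2) $X$ has a density $h$ with respect to $\mu$, and $1/H\le h\le H$.

**Assumption G.** $h\equiv1$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$.

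The measure $\mu$ and the constants $\sigma>0$ and $H\ge1$ are known. Under Assumption A, the density $h$ and the conditional law of the error are unknown. Assumption G is a special case, for which we denote the law of the sample by $P_\theta$. The letter $C$ denotes constants that depend only on $\sigma$ and $H$. Put $\|u\|_h^2=\int u^2h\,d\mu$.

Suppose that $\hat f$ and $\hat g$ take values in $\Theta$ and are computed from one part of the sample. One may think of $\hat g$ as a truncated kernel estimator. With $m$ further observations, define

$$\hat\theta=\hat\lambda\hat f+(1-\hat\lambda)\hat g,\qquad \hat\lambda\in\arg\min_{0\le\lambda\le1}\sum_{i=1}^m\{Y_i-\lambda\hat f(X_i)-(1-\lambda)\hat g(X_i)\}^2. \tag{2.1}$$

This is a split-sample form of Fan and Ullah's estimator. It satisfies the following bound, which is of a standard type.

**LEMMA 2.1.** *Under Assumption A,*

$$E\|\hat\theta-\theta\|_h^2\le\min\{E\|\hat f-\theta\|_h^2,\ E\|\hat g-\theta\|_h^2\}+\frac{2(\sigma^2+8)}{m}.$$

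Thus any rate of $\hat f$ no faster than the parametric one can be had while keeping the rate of $\hat g$. It remains to find what $\hat f$ can achieve.

## 3. ATTAINABLE RATES OF CONVERGENCE

Let $r:\Theta\to(0,\infty]$ be an arbitrary function, regarded as a proposed error bound. Call $S\subset\Theta$ *$r$-separated* if $\|f-g\|>r(f)+r(g)$ for all distinct $f,g\in S$. Consider the condition that, for every $r$-separated $S$, every $\theta_0\in\Theta$, and every $R>0$,

$$\#\{f\in S:\|f-\theta_0\|\le R\}\le4\exp(nR^2/\sigma^2). \tag{3.1}$$

Define $\bar r(\theta)=\inf_{f\in\Theta}\{\|\theta-f\|+r(f)\}$, so that $\bar r\le r$.

**THEOREM 3.1.** (a) *Suppose that, under Assumption G, an estimator $\tilde\theta$ based on $n$ observations satisfies $P_\theta(\|\tilde\theta-\theta\|\le r(\theta))\ge1/2$ for all $\theta\in\Theta$. Then* (3.1) *holds.*

(b) *Suppose that* (3.1) *holds. For every $m\ge Cn$ there is a $\Theta$-valued estimator $\hat f$, based on $m$ observations, such that under Assumption A*

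$$P\big(\|\hat f-\theta\|>C\{\bar r(\theta)+tn^{-1/2}\}\big)\le5e^{-t^2}\qquad\text{for all }\theta\in\Theta,\ t\ge1.$$

No convexity, smoothness, or measurability of $r$ is required. A minimax problem is the special case in which $r$ is constant on a class and infinite outside it. Integrating the tail bound and applying Lemma 2.1 gives the next statement.

**COROLLARY 3.2.** *Let $r$ be as in Theorem* 3.1(a), *let $m\ge Cn$, and let $\hat g$ be any $\Theta$-valued estimator based on $m$ observations. Some estimator of the form* (2.1), *based on $2m$ observations, satisfies under Assumption A*

$$E\|\hat\theta-\theta\|_h^2\le\min\{C(\bar r(\theta)^2+n^{-1}),\ E\|\hat g-\theta\|_h^2\}+C/m\qquad\text{for all }\theta\in\Theta.$$

So whatever any estimator achieves under normal errors is achieved by a combined estimator under heavy-tailed, heteroskedastic errors. The costs are constant factors and a parametric remainder. The passage from $r$ to $\bar r$ shows that protection against approximately correct specification is always available as well.

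## 4. THE PARAMETRIC RATE

**THEOREM 4.1.** *For any set $F\subset\Theta$, the following are equivalent.*

(a) *Under Assumption G, some sequence of estimators satisfies $\|\tilde\theta_n-\theta\|=O_p(n^{-1/2})$ at every $\theta\in F$.*

(b) *$F$ is a countable union of doubling sets.*

(c) *There are $\Theta$-valued estimators $\hat f_n$ and finite constants $K(f)$, $f\in F$, such that under Assumption A*

$$E\|\hat f_n-\theta\|^2\le C\|\theta-f\|^2+K(f)/n\qquad\text{for all }n\ge1,\ \theta\in\Theta,\ f\in F.$$

If $\hat f_n$ is used in (2.1), all three regimes of Fan and Ullah are recovered in $L^2$. The error is $O_p(n^{-1/2})$ on $F$. It is $O_p(\delta_n+n^{-1/2})$ at distance $\delta_n$ from a fixed member of $F$. Up to a parametric term, the risk never exceeds that of $\hat g$. The theorem identifies every class for which this is possible.

**COROLLARY 4.2.** *Suppose that the conditions of Theorem* 4.1 *hold, and let $l\ge1$ be an integer. Then $F$ is contained in countably many families $\{f_i(\beta,\cdot):\beta\in R^{q_i}\}$, where each $\beta\mapsto f_i(\beta,\cdot)$ is $l$ times continuously differentiable as a map into $L^2$.*

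In this sense the parametric rate occurs only on parametric models. The derivatives in Corollary 4.2 may be singular, however, and smoothness alone is not sufficient.

**PROPOSITION 4.3.** *Let $\mu$ be uniform on $[0,1]$. There is a $C^\infty$ function $f:[0,1]^2\to[-1,1]$ such that, under Assumption G, no estimator has $L^2$ error $O_p(n^{-1/2})$ at every $\theta=f(\beta,\cdot)$.*

## 5. ROOT-$n$ LIMIT DISTRIBUTIONS

We now study $W_n=n^{1/2}(\tilde\theta_n-\theta)$ as a random element of $L^2$. A set $G$ has *compact directions at $\theta$* if, whenever $\theta_j\in G\setminus\{\theta\}$ and $\theta_j\to\theta$, the unit vectors $(\theta_j-\theta)/\|\theta_j-\theta\|$ have a norm-convergent subsequence.

**THEOREM 5.1.** *For any set $F\subset\Theta$, the following are equivalent.*

(a) *For some sequence of estimators, $(W_n)$ is tight at every $\theta\in F$ under Assumption G.*

(b) *$F$ is a countable union of sets $F_i$, each having compact directions at every $\theta\in F$.*

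(c) *For some sequence of estimators, $(W_n)$ is tight at every $\theta\in F$ under Assumption A.*

*These conditions imply that $F$ is a countable union of Lipschitz models.*

This is strictly stronger than Theorem 4.1(b). For uniform $\mu$, the threshold model $\{1(x\le\beta):0\le\beta\le1\}$ is doubling. Any uncountable subset of it has an accumulation point, and the directions there converge weakly to zero. So the model admits the root-$n$ rate, but no estimator is tight at all its points.

The next theorem counts the parameters. For probability measures $Q,Q'$ on $L^2$, let

$$\Delta(Q,Q')=\sup_{u,g}\Big|\int g(\langle w,u\rangle)\,(Q-Q')(dw)\Big|,$$

where $\|u\|=1$ and $g:R\to[-1,1]$ has Lipschitz constant at most one. Convergence in distribution in $L^2$ implies convergence in $\Delta$.

**THEOREM 5.2.** *Under Assumption G, suppose that at every $\theta\in F$ the law of $W_n$ converges in $\Delta$ to a law $Q_\theta$ with finite second moment. Let $k(\theta)$ be the number of eigenvalues of the covariance operator of $Q_\theta$ that are at least $\sigma^2$, counted with multiplicity. Then, for every integer $k\ge0$, the set $\{\theta\in F:k(\theta)\le k\}$ is a countable union of $k$-parameter Lipschitz models.*

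The limit need not be normal or centered, and the estimator need not be regular. There is no exceptional null set.

Since $\sigma^2k(\theta)\le\int\|w\|^2Q_\theta(dw)$, a limiting risk below $(k+1)\sigma^2/n$ is possible only on countably many $k$-parameter models. For $k=0$ the set is countable, which is an infinite-dimensional counterpart of Vovk's result.

The count cannot be lowered. Least squares in a $k$-dimensional linear model has $k(\theta)=k$, and a $k$-dimensional ball is not a countable union of $(k-1)$-parameter Lipschitz models.

Asymptotic normality is usually obtained from an expansion

$$W_n=S_n(a_\theta)+o_p(1),\qquad S_n(a)=n^{-1/2}\sum_{i=1}^n\varepsilon_i\,a(X_i). \tag{5.1}$$

Here $a_\theta$ lies in the Hilbert space $\mathscr H$ of maps $a:R^d\to L^2$ with $|a|^2=\int\|a(x)\|^2\mu(dx)<\infty$. Define the compact operator $A_\theta u=\int a_\theta(x)u(x)\,\mu(dx)$. Under Assumption G, (5.1) gives $W_n\to N(0,\sigma^2A_\theta A_\theta^*)$.

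**THEOREM 5.3.** *Let $F\subset\Theta$, and let $\theta\mapsto a_\theta$ map $F$ into $\mathscr H$. Under Assumption G, some sequence of estimators satisfies* (5.1) *at every $\theta\in F$ if and only if both of the following hold.*

(i) *The map $\theta\mapsto a_\theta$ is a pointwise limit of Lipschitz maps from $F$ to $\mathscr H$.*

(ii) *$F$ is a countable union of sets $F_i$ such that, for every $i$ and every $\theta\in F$,*

$$\|(I-A_\theta)(\theta'-\theta)\|=o(\|\theta'-\theta\|)\qquad\text{as }\theta'\to\theta,\ \theta'\in F_i.$$

*When they hold, one sequence of estimators satisfies* (5.1) *on $F$ whenever* (A1) *holds and $h\equiv1$.*

Condition (i) corresponds to the estimability of the influence function in Klaassen (1987), whose one-step construction we use. No local uniformity is assumed here.

Condition (ii) restores the information bound at every point. If $T$ is the span of the limiting directions of $F_i$ at $\theta$, then $A_\theta$ is the identity on $T$. Hence $T$ is finite-dimensional and $\sigma^2A_\theta A_\theta^*\ge\sigma^2\Pi_T$. The right side is the limiting covariance of least squares in a smooth model with tangent space $T$.

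## 6. ESTIMATION AT A POINT

In this section $\mu$ is uniform on $[0,1]^d$, Assumption G holds, and $x_0\in[0,1]^d$ is fixed. The regression function ranges over the Hölder space $\mathscr C^s$, $s>0$. Its norm $\|\cdot\|_s$ bounds the function, its derivatives up to order $\lceil s\rceil-1$, and the Hölder constants of the highest of these derivatives. The unit ball $B$ is compact in the uniform norm. With $\nu=2s/(2s+d)$, the kernel rate is $n^{-\nu/2}$.

Let $F=\bigcup_kV_k$, where $V_1\subset V_2\subset\cdots$ are finite-dimensional subspaces of $\mathscr C^s$. Define

$$\omega(t)=\sup\{|f(x_0)|:f\in F\cap B,\ \|f\|\le t\}.$$

**THEOREM 6.1.** (a) *There is an estimator of $\theta(x_0)$ with error $O_p(n^{-1/2})$ at every $\theta\in F$ and $O_p(n^{-\nu/2})$ at every $\theta\in\mathscr C^s$ if and only if $\omega(t)=o(t^\nu)$ as $t\to0$.*

(b) *Let $0<\alpha<1/2$. There are intervals for $\theta(x_0)$ with asymptotic coverage at least $1-\alpha$ at every $\theta\in\mathscr C^s$ and length $O_p(n^{-1/2})$ at every $\theta\in F$ if and only if $\omega(t)=O(t)$.*

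The role of the modulus $\omega$ in uniform problems is known from Donoho (1994) and Low (1997). Theorem 6.1 assumes no uniformity. Local uniformity is obtained instead from a category argument, in the spirit of Pfanzagl (1998).

A single linear model satisfies both conditions. So do the harmonic polynomials at an interior point, by the mean value property. For the space of all polynomials, approximating a smooth bump of width $b$ and height $b^s$ gives $\omega(t)\ge ct^\nu$. Hence the two pointwise rates of Fan and Ullah can be had for polynomials of any fixed degree, but not for all degrees at once.

## 7. CONCLUDING COMMENTS

For bounded regression functions and $L^2$ loss, the combined estimator (2.1) reproduces, up to constants and a parametric term, every error bound that any estimator attains under normal errors. The parametric rate is confined to countable unions of doubling sets. Root-$n$ limit distributions are confined to countable unions of Lipschitz parametric models.

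Three limitations remain. Theorem 3.1 allows a constant factor in the sample size, although the equivalences in Sections 4–6 do not. For limit distributions that do not come from an expansion (5.1), Theorem 5.2 gives only a necessary condition. Theorem 6.1 covers only linear sieves.

## 8. TECHNICAL LEMMAS AND PROOFS

Under Assumption G, the Kullback–Leibler divergence between $P_{\theta'}$ and $P_\theta$ is $n\|\theta-\theta'\|^2/(2\sigma^2)$.

**LEMMA 8.1.** *Under Assumption G, if an event $\mathcal E$ has $P_{\theta'}(\mathcal E)\ge1/2$, then $P_\theta(\mathcal E)\ge\frac14\exp(-n\|\theta-\theta'\|^2/\sigma^2)$.*

*Proof.* By data processing, the divergence is at least $P_{\theta'}(\mathcal E)\log\{1/P_\theta(\mathcal E)\}-\log2$. ∎

**LEMMA 8.2.** *Let $v=\sigma^2+4$ and $\kappa=1/(32Hv)$. There are statistics $T(f,g)=-T(g,f)$, $f,g\in\Theta$, based on $m$ observations, such that under Assumption A*

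$$P(T(f,g)\le0)\le e^{-\kappa m\|f-g\|^2}\qquad\text{whenever }\|f-g\|\ge4H\|\theta-f\|.$$

*Proof.* The odd function $\psi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$ satisfies $e^{-\psi(z)}\le1-z+z^2/2$. Put

$$U_i=\{Y_i-\tfrac12(f+g)(X_i)\}(f-g)(X_i),\qquad T(f,g)=\sum_{i=1}^m\psi\big(U_i/(4v)\big),$$

and let $D=\|f-g\|_h^2$. The hypothesis gives $\|\theta-f\|_h\le\sqrt D/4$. Therefore $EU_i=D/2+\langle\theta-f,f-g\rangle_h\ge D/4$. Also $EU_i^2\le vD$. It follows that

$$Ee^{-\psi(U_i/(4v))}\le1-\frac D{16v}+\frac D{32v}\le e^{-D/(32v)}.$$

Apply Markov's inequality to $e^{-T(f,g)}$, and use $D\ge\|f-g\|^2/H$. ∎

*Proof of Lemma* 2.1. Condition on $\hat f$ and $\hat g$. Put $u=\hat f-\hat g$, $D=\|u\|_h^2$, and $b=\langle\theta-\hat g,u\rangle_h$. We may assume $D>0$.

Up to a constant, the loss of the weight $\lambda$ is $L(\lambda)=D\lambda^2-2b\lambda$. The weight $\hat\lambda$ minimizes $\hat L(\lambda)=\hat D\lambda^2-2\hat b\lambda$, where $\hat D$ and $\hat b$ are the sample means of $u(X)^2$ and $\{Y-\hat g(X)\}u(X)$. For any $\lambda\in[0,1]$ we have $\hat L'(\hat\lambda)(\hat\lambda-\lambda)\le0$. Hence

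$$L(\hat\lambda)-L(\lambda)\le(L'-\hat L')(\hat\lambda)\,(\hat\lambda-\lambda)-D(\hat\lambda-\lambda)^2\le\frac{2(\hat D-D)^2+2(\hat b-b)^2}{D}.$$

The result follows from $\operatorname{Var}\hat D\le4D/m$ and $\operatorname{Var}\hat b\le(\sigma^2+4)D/m$. ∎

*Proof of Theorem* 3.1. (a) The events $\{\|\tilde\theta-f\|\le r(f)\}$, $f\in S$, are disjoint. By Lemma 8.1, those with $\|f-\theta_0\|\le R$ each have $P_{\theta_0}$-probability at least $\frac14e^{-nR^2/\sigma^2}$. This gives (3.1).

(b) We may assume that $r$ is finite somewhere. Put $\tau=\sigma n^{-1/2}$ and $\rho=r+\tau$, and let

$$\Theta_j=\{f\in\Theta:2^j\tau\le\rho(f)<2^{j+1}\tau\},\qquad j\ge0.$$

Starting from the empty set, for $j=0,1,\dots$ in turn, add points of $\Theta_j$ for as long as the set remains $\rho$-separated. By (3.1) with $\theta_0=0$ and $R=1$, the resulting set $S$ is finite.

For every $f\in\Theta_j$, maximality at stage $j$ gives a $g\in S$ with $\rho(g)\le2\rho(f)$ and $\|f-g\|\le\rho(f)+\rho(g)\le3\rho(f)$. So a point $f_0\in S$ nearest to $\theta$ satisfies

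$$\|\theta-f_0\|\le3\bar r(\theta)+3\tau. \tag{8.1}$$

For $f\in S$, let $J(f)=\max\{\|f-g\|:g\in S,\ T(f,g)\le0\}$, and let $\hat f$ minimize $J$. At least one of $T(\hat f,f_0)$ and $T(f_0,\hat f)$ is nonpositive. Therefore

$$\|\hat f-f_0\|\le\max\{J(\hat f),J(f_0)\}=J(f_0).$$

Let $m\ge5/(\kappa\tau^2)$ and $R=4H\|\theta-f_0\|+t\tau$. Group the points $g\in S$ by $2^lR<\|g-f_0\|\le2^{l+1}R$. Then (3.1) and Lemma 8.2 give

$$P(J(f_0)>R)\le\sum_{l\ge0}4\exp\{(4^{l+1}-5\cdot4^l)R^2/\tau^2\}\le4\sum_{l\ge0}e^{-4^lt^2}\le5e^{-t^2}.$$

Combine this with (8.1). ∎

*Proof of Theorem* 4.1. Clearly (c) implies (a).

Assume (a). Then $F$ is the union, over positive integers $K$, of the sets

$$F^{(K)}=\{\theta\in F:P_\theta(n^{1/2}\|\tilde\theta_n-\theta\|\le K)\ge1/2\text{ for all }n\}. \tag{8.2}$$

Let $G\subset F^{(K)}$ have diameter $R\in(0,2]$, and take $n=\lceil64K^2/R^2\rceil$. Let $r=Kn^{-1/2}$ on $F^{(K)}$ and $r=\infty$ elsewhere. A subset of $G$ whose points are more than $R/4$ apart is $r$-separated. By Theorem 3.1(a), it has at most $4\exp\{(64K^2+4)/\sigma^2\}$ points. The balls of radius $R/4$ about a maximal such subset cover $G$. So $F^{(K)}$ is doubling, and (b) holds.

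Assume (b). Write $F$ as a disjoint union of sets $F_i$, $i\ge1$, with doubling constants $2^{D_i}$. With $\tau=\sigma n^{-1/2}$, let $r=r_i=(D_i+i)^{1/2}\tau$ on $F_i$, and let $r=\infty$ outside $F$.

Consider an $r$-separated set in a ball of radius $R$. At most one of its points has $r>R$. If $z=R/r_i\ge1$, then halving diameters $\lceil\log_2z\rceil$ times shows that the number of its points in $F_i$ is at most

$$(2z)^{D_i}\le e^{D_iz^2}\le e^{-i}e^{R^2/\tau^2}.$$

The total is at most $1+e^{R^2/\tau^2}$, so (3.1) holds for every $n$. Apply Theorem 3.1(b) with $\lfloor n/C\rfloor$ in place of $n$, using the estimator $0$ when $n<C$. Integrating the tail bound gives (c), with $K(f)=C(D_i+i)$ on $F_i$. ∎

*Proof of Corollary* 4.2. Let $G$ be doubling. Assouad's (1983) theorem states that, for each $\gamma\in(0,1)$, there are $q$, $L$, and $\phi:G\to R^q$ with

$$\|\theta-\theta'\|^\gamma\le|\phi(\theta)-\phi(\theta')|\le L\|\theta-\theta'\|^\gamma.$$

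Take $\gamma=1/(l+1)$. Then $f=\phi^{-1}$ extends to the closure of $\phi(G)$ and satisfies $\|f(\beta)-f(\beta')\|\le|\beta-\beta'|^{l+1}$ there. The constant Taylor polynomials $f(\beta)$ therefore meet the compatibility conditions of Whitney's extension theorem for maps into a normed space (Federer (1969), 3.1.14). That theorem gives a $C^l$ extension to $R^q$. ∎

*Proof of Proposition* 4.3. Let $[0,1]$ be the interval of generation 1. Inside each interval of generation $j-1$, choose $j$ disjoint nondegenerate closed intervals, labeled $1,\dots,j$. Choose a smooth $g_j(\beta,x)$, bounded by one, that equals $\cos(2\pi ix)$ when $\beta$ lies in a generation-$j$ interval with label $i$. Let $f=\sum_{j\ge2}c_jg_j$, where the $c_j>0$ decrease so fast that $f$ is $C^\infty$ and $|f|\le1$.

The model contains the image of the compact space $\Omega=\prod_{j\ge2}\{1,\dots,j\}$ under the continuous map $(i_j)\mapsto\sum_jc_j\cos(2\pi i_jx)$. Suppose that the model is a countable union of doubling sets. By Baire's theorem, the closure of one of them, $G$ say, contains the image of a cylinder of $\Omega$.

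For every large $j$, varying only $i_j$ gives $j$ points of this closure at mutual distance $c_j$. So $G$ has $j$ points whose mutual distances lie between $0.9c_j$ and $1.1c_j$. This is impossible when $j$ exceeds the doubling constant of $G$. Now apply Theorem 4.1. ∎

*Proof of Theorem* 5.1. Clearly (c) implies (a).

Assume (a), and use the sets (8.2). Let $\theta\in F$ and $\theta_j\in F^{(K)}\setminus\{\theta\}$ with $\theta_j\to\theta$. Let $u_j$ be the corresponding unit vectors. Fix $t>0$ and put

$$n_j=\lceil t^2/\|\theta_j-\theta\|^2\rceil,\qquad t_j=n_j^{1/2}\|\theta_j-\theta\|\to t. \tag{8.3}$$

With $W_n$ centered at $\theta$, Lemma 8.1 gives $P_\theta(\|W_{n_j}-t_ju_j\|\le K)\ge\frac14e^{-t_j^2/\sigma^2}$. These probabilities are bounded away from zero. By tightness at $\theta$, all the points $t_ju_j$ therefore lie within distance $K$ of one compact set. Hence the $u_j$ eventually lie within $2K/t$ of a compact set. Since $t$ is arbitrary, $(u_j)$ is totally bounded. This proves (b).

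Assume (b), with all $F_i$ nonempty. Let $\Pi_k$ project on the first $k$ vectors of an orthonormal basis. For each $\theta\in F_i$ there is a $k$ such that

$$\|\Pi_k(\theta'-\theta)\|\ge\tfrac12\|\theta'-\theta\|\qquad\text{for all }\theta'\in F_i\text{ with }\|\theta'-\theta\|\le1/k.$$

Otherwise some sequence of directions $u_k$ would have $\|\Pi_ku_k\|<1/2$, and no subsequence could converge. Group the points of $F_i$ by $k$, and split each group into countably many sets of diameter at most $1/k$. Each of these sets is a Lipschitz model, which proves the last assertion.

In particular, Theorem 4.1(c) supplies estimators $\hat f_n$. Let $\hat\imath$ be the first $i$ with $\operatorname{dist}(\hat f_n,F_i)\le n^{-1/4}$, or $1$ if there is none. From a fixed dense sequence in $F_{\hat\imath}$, let $\bar\theta_n$ be the first point with

$$\|\bar\theta_n-\hat f_n\|\le\operatorname{dist}(\hat f_n,F_{\hat\imath})+1/n.$$

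For $\theta\in F$, let $i(\theta)$ be the first $i$ for which $\theta$ lies in the closure of $F_i$. Under Assumption A,

$$P(\bar\theta_n\in F_{i(\theta)})\to1,\qquad\|\bar\theta_n-\theta\|=O_p(n^{-1/2}). \tag{8.4}$$

Let $U$ consist of $0$ and the limiting directions of $F_{i(\theta)}$ at $\theta$. By (b) and a diagonal argument, $U$ is compact, and the directions approach $U$ as $\theta'\to\theta$. By (8.4), $n^{1/2}(\bar\theta_n-\theta)$ is within $o_p(1)$ of a point $zu$ with $u\in U$ and $z=O_p(1)$. Since $L^2$ is complete and separable, the sequence is tight. ∎

*Proof of Theorem* 5.2. Write $Q_{n,\theta}$ for the law of $W_n$ at $\theta$. Let $Q$ have finite second moment, and suppose that its covariance operator $\Sigma$ has at most $k$ eigenvalues in $[\sigma^2,\infty)$. Let $V$ be the span of their eigenvectors.

*Step* 1. We show that there are $\eta,t_0,\zeta>0$, depending only on $Q$ and $\sigma$, with the following property. If $t=n^{1/2}\|\theta'-\theta\|\in[t_0/2,t_0]$ and both $Q_{n,\theta}$ and $Q_{n,\theta'}$ are within $\Delta$-distance $\zeta$ of $Q$, then

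$$\|\Pi_V(\theta'-\theta)\|>\eta\|\theta'-\theta\|. \tag{8.5}$$

Since $\Sigma$ is compact, its norm on $V^\perp$ is less than $\sigma^2$. So there are $\eta>0$ and $\gamma\in(0,1/8)$ such that $\langle\Sigma u,u\rangle\le(1-8\gamma)\sigma^2$ for every unit vector $u$ with $\|\Pi_Vu\|\le\eta$. Choose in turn $M\ge2$, $t_0\in(0,1]$, and $\zeta>0$ so that

$$Q(\|w\|\le M-1)\ge1-\gamma,\qquad e^{2Mt_0/\sigma^2}(1-7\gamma)\le1-6\gamma,$$

$$4M^2\zeta\le\gamma\sigma^2,\qquad 4M\zeta\le\gamma t_0.$$

Suppose that (8.5) fails, and put $u=(\theta'-\theta)/\|\theta'-\theta\|$. Let $c(z)=\max\{-M,\min(z,M)\}$, and consider the statistic

$$Z=c\big(n^{1/2}\langle\tilde\theta_n-\theta,u\rangle\big)=c\big(n^{1/2}\langle\tilde\theta_n-\theta',u\rangle+t\big).$$

The difference $c(z+t)-c(z)$ is nonnegative, and it equals $t$ when $|z|\le M-1$. Using $c/M$ and its translate in the definition of $\Delta$, we get

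$$E_{\theta'}Z-E_\theta Z\ge t(1-\gamma)-2M\zeta\ge t(1-2\gamma). \tag{8.6}$$

Next let $b=\int c(\langle w,u\rangle)Q(dw)$, and use $(c-b)^2/(4M^2)$ in the definition of $\Delta$. A function with Lipschitz constant one does not increase variance. Hence

$$\operatorname{Var}_\theta Z\le\langle\Sigma u,u\rangle+4M^2\zeta\le(1-7\gamma)\sigma^2.$$

Apply the variational inequality for the Kullback–Leibler divergence to $p(Z-E_\theta Z)$, with $p=t/\sigma^2$. Since $e^z\le1+z+z^2e^{|z|}/2$, it gives

$$p(E_{\theta'}Z-E_\theta Z)\le\frac{t^2}{2\sigma^2}+\log E_\theta e^{p(Z-E_\theta Z)}\le\frac{t^2}{2\sigma^2}+\frac{p^2}2e^{2Mp}\operatorname{Var}_\theta Z.$$

Thus $E_{\theta'}Z-E_\theta Z\le t(1-3\gamma)$, which contradicts (8.6).

*Step* 2. The probability measures on $L^2$ are separable in the bounded Lipschitz metric, and hence also under $\Delta$. The open balls with centers $Q_\theta$ and radii $\zeta(Q_\theta)$ cover $\{Q_\theta:k(\theta)\le k\}$. Take a countable subcover, with centers $Q^j$ and associated $V_j,\eta_j,t_{0j},\zeta_j$.

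Every $\theta$ with $k(\theta)\le k$ belongs to one of the sets

$$G_{jN}=\{\theta\in F:\Delta(Q_{n,\theta},Q^j)<\zeta_j\text{ for all }n\ge N\}.$$

Split $G_{jN}$ into countably many sets of diameter at most $t_{0j}N^{-1/2}$. For distinct $\theta,\theta'$ in one of them, take $n=\lfloor t_{0j}^2/\|\theta-\theta'\|^2\rfloor$. Then $n\ge N$ and $n^{1/2}\|\theta-\theta'\|\in[t_{0j}/2,t_{0j}]$. By (8.5), the set is a $k$-parameter Lipschitz model, with $V=V_j$ and $L=1/\eta_j$. ∎

*Proof of Theorem* 5.3. *Necessity of* (ii). The expansion (5.1) implies tightness. So the sets (8.2) have compact directions at every $\theta\in F$, by the proof of Theorem 5.1. It suffices to show that $A_\theta u=u$ whenever $\theta_j\to\theta$ in $F^{(K)}$ and the directions $u_j$ converge to $u$.

With $n_j$ as in (8.3), the log-likelihood ratio of $P_{\theta_j}$ to $P_\theta$ is, under $P_\theta$,

$$\frac t{\sigma^2}\,n_j^{-1/2}\sum_{i\le n_j}\varepsilon_iu(X_i)-\frac{t^2}{2\sigma^2}+o_p(1).$$

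By Le Cam's third lemma, $n_j^{1/2}(\tilde\theta_{n_j}-\theta_j)$ converges in law under $P_{\theta_j}$ to $W+t(A_\theta u-u)$, where $W\sim N(0,\sigma^2A_\theta A_\theta^*)$. By (8.2),

$$P(\|W+t(A_\theta u-u)\|\le K)\ge1/2\qquad\text{for every }t>0.$$

Letting $t\to\infty$ gives $A_\theta u=u$.

*Necessity of* (i). Put $e_n(a)=E\min(1,\|S_n(a)\|)$, so that $e_n(a)\le\sigma|a|$. By the central limit theorem, $e_n(a)\to e(a)=E\min(1,\|W\|)$, where $W$ is centered normal with $E\|W\|^2=\sigma^2|a|^2$. Since $E\|W\|^4\le3(E\|W\|^2)^2$, the Paley–Zygmund inequality shows that $e(a)\to0$ implies $|a|\to0$.

Let $(a^l)$ be dense in $\mathscr H$. Choose $N_n\to\infty$ so slowly that

$$\max_{l,l'\le N_n}|(e_n-e)(a^l-a^{l'})|\to0.$$

Define $D_{nl}(\theta)=E_\theta\min(1,\|W_n-S_n(a^l)\|)$. This function is Lipschitz in $\theta$. Indeed, $P_\theta$ is Lipschitz in total variation by Pinsker's inequality. Moreover, replacing $\theta$ by $\theta'$ in the integrand changes its mean by at most $n^{1/2}(1+|a^l|)\|\theta-\theta'\|$.

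Let $a_n(\theta)$ be the average of $a^1,\dots,a^{N_n}$ with weights proportional to

$$\Big(\min_{l'\le N_n}D_{nl'}(\theta)+n^{-1}-D_{nl}(\theta)\Big)_+.$$

These numbers sum to at least $1/n$, so $a_n$ is Lipschitz.

Fix $\theta\in F$, and choose $l_n\le N_n$ with $a^{l_n}\to a_\theta$. By (5.1), $D_{nl_n}(\theta)\to0$. Every $l$ with positive weight satisfies

$$e_n(a^l-a^{l_n})\le D_{nl}(\theta)+D_{nl_n}(\theta)\le2D_{nl_n}(\theta)+n^{-1}.$$

So $|a^l-a^{l_n}|\to0$ uniformly over these $l$, and $a_n(\theta)\to a_\theta$.

*Sufficiency.* Since $A_\theta$ is compact, (ii) implies Theorem 5.1(b). From one half of the sample, compute an estimator $\bar\theta\in F$ satisfying (8.4).

Let $a_j$ be the Lipschitz maps in (i). Put $\hat a=a_{j_n}(\bar\theta)$, where $j_n\to\infty$ so slowly that the Lipschitz constant of $a_{j_n}$ is $o(n^{1/2})$. Then $|\hat a-a_\theta|=o_p(1)$. With the other $m$ observations, form

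$$\theta^{(1)}=\bar\theta+\frac1m\sum_i\{Y_i-\bar\theta(X_i)\}\hat a(X_i).$$

Write $\hat A$ for the operator of $\hat a$, and put $u=\theta-\bar\theta$. Then

$$\theta^{(1)}-\theta=\frac1m\sum_i\varepsilon_i\hat a(X_i)-(I-\hat A)u+\frac1m\sum_i\{u(X_i)\hat a(X_i)-\hat Au\}.$$

In the first term, replacing $\hat a$ by $a_\theta$ produces an error with conditional second moment at most $\sigma^2|\hat a-a_\theta|^2/m$. The second term is $o_p(n^{-1/2})$ by (ii), (8.4), and the consistency of $\hat a$. The third term has conditional mean zero, because $h\equiv1$. Its conditional second moment is at most $m^{-1}\int u^2\|\hat a\|^2d\mu$. This is $o_p(n^{-1})$, because $|u|\le2$, $\|u\|\to0$, and $\hat a\to a_\theta$ in probability.

Exchange the two halves and average the two estimators, weighting by the number of terms in each sum. The result satisfies (5.1). ∎

*Proof of Theorem* 6.1. Let $\mathscr K$ be the uniform closure of $F\cap B$. It is compact. On $B$, convergence in $L^2$ is equivalent to uniform convergence.

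*Necessity.* In case (a), let $T_n$ be the estimator. Then $\mathscr K$ is the union, over integers $M$, of the sets

$$\{\theta\in\mathscr K:P_\theta(|T_n-\theta(x_0)|\le Mn^{-\nu/2})\ge1/2\text{ for all }n\}.$$

In case (b), take the intervals $I_n$ to be closed, and fix $\alpha'\in(\alpha,1/2)$. Then $\mathscr K$ is the union of the sets

$$\{\theta\in\mathscr K:P_\theta(\theta(x_0)\in I_n)\ge1-\alpha'\text{ for all }n\ge M\}.$$

All these sets are closed, because $P_\theta$ is continuous in total variation and the events are closed conditions on $\theta(x_0)$.

By Baire's theorem, in each case one of the sets contains a nonempty relatively open subset $U$ of $\mathscr K$. By density and a slight rescaling, $U$ contains a $\theta_0\in F$ with $\|\theta_0\|_s\le1-\eta$ for some $\eta\in(0,1)$.

Fix $b>0$. Choose $f_n\in F\cap B$ with $\|f_n\|\le bn^{-1/2}$ and $|f_n(x_0)|\ge\omega(bn^{-1/2})/2$. Then $\theta_n=\theta_0+\eta f_n$ lies in $U$ for all large $n$.

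In case (a), Lemma 8.1 shows that $|T_n-\theta_n(x_0)|\le Mn^{-\nu/2}$ with $P_{\theta_0}$-probability at least $\frac14e^{-b^2/\sigma^2}$. Also $T_n-\theta_0(x_0)=o_p(n^{-\nu/2})$ under $P_{\theta_0}$, since $\nu<1$. Therefore

$$\limsup_n n^{\nu/2}\omega(bn^{-1/2})\le2M/\eta.$$

As $\omega$ is nondecreasing, $\limsup_{t\to0}\omega(t)/t^\nu\le2M/(\eta b^\nu)$. Now let $b\to\infty$.

In case (b), take $b=\sigma(1-2\alpha')$. By Pinsker's inequality, the total variation distance between $P_{\theta_n}$ and $P_{\theta_0}$ is at most $(1-2\alpha')/2$. So for large $n$, with $P_{\theta_0}$-probability at least $(1-2\alpha')/2$, the interval $I_n$ contains both $\theta_0(x_0)$ and $\theta_n(x_0)$. Its length is $O_p(n^{-1/2})$. Hence $\omega(bn^{-1/2})=O(n^{-1/2})$, and $\omega(t)=O(t)$.

*Sufficiency.* By homogeneity, $|f(x_0)|\le\omega(t)(\|f\|_s+\|f\|/t)$ for $f\in F$. Apply the Hahn–Banach theorem to the subspace $\{(f,f):f\in F\}$ of $\mathscr C^s\times L^2$. It gives $w_t\in L^2$ such that

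$$\|w_t\|\le\omega(t)/t,\qquad|f(x_0)-\langle w_t,f\rangle|\le\omega(t)\|f\|_s\quad(f\in F).$$

Take $t=n^{-1/2}$, and put $Z_n=n^{-1}\sum_iY_iw_t(X_i)$. For $\theta\in L\mathscr K$, the bias of $Z_n$ as an estimator of $\theta(x_0)$ is at most $L\omega(t)$. Its variance is at most $(L^2+\sigma^2)\omega(t)^2$.

Let $\hat g$ be a local polynomial estimator with error $O_p(n^{-\nu/2})$, both at $x_0$ and in $L^2$, at every $\theta\in\mathscr C^s$ (Stone (1980, 1982)). Say that a closed set $G\subset L^2$ is *accepted* if $\operatorname{dist}(\hat g,G)\le n^{-\nu/4}$. For fixed $G$ and $\theta$, this rule decides correctly whether $\theta\in G$ with probability tending to one.

Let $\hat L$ be the least positive integer $L\le n$ for which $LB$ is accepted. Let $\hat k$ be the least $k\le n$ for which $V_k$ is accepted. Use $n$ in either case if there is none. With probability tending to one, $\hat L$ equals the least positive integer $L(\theta)\ge\|\theta\|_s$. If $\theta\in F$, then $\theta\in L(\theta)\mathscr K$, and with probability tending to one $V_{\hat k}$ is the first space containing $\theta$.

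For (a), report $\hat g(x_0)$ if $\hat L\mathscr K$ is not accepted. Otherwise, report the least squares fit from $V_{\hat k}$ at $x_0$ if it is within $n^{-\nu/2}$ of $Z_n$, and report $Z_n$ if it is not.

The error is $O_p(n^{-\nu/2})$ whether or not $\theta\in L(\theta)\mathscr K$. For $\theta\in F$, both $Z_n$ and the least squares fit have error $o_p(n^{-\nu/2})$. So the least squares fit is reported with probability tending to one, and the error is $O_p(n^{-1/2})$.

For (b), report $\hat g(x_0)\pm n^{-\nu/2}\log n$ if $\hat L\mathscr K$ is not accepted. Otherwise report

$$Z_n\pm\big\{\hat L+((\hat L^2+\sigma^2)/\alpha)^{1/2}\big\}\,\omega(n^{-1/2}).$$

The first interval has coverage tending to one. The second has asymptotic coverage at least $1-\alpha$ when $\theta\in L(\theta)\mathscr K$, by Chebyshev's inequality. For $\theta\in F$ the second is used with probability tending to one, and its length is $O_p(n^{-1/2})$. ∎
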